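# Zero, One, or Two Logarithms: Tight Oracle Complexity for Three Classes of Stochastic Generalized Equations with Reusable Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the dimension-free number of stochastic oracle calls needed to solve a generalized equation $0\in Gx+Tx$ to residual $\epsilon$. The operator $T$ is maximally monotone, a solution lies within distance $R$ of the initial point, and $\epsilon\le LR/30$. The oracle for $G$ is unbiased, has variance at most $\sigma^2$, is $L$-Lipschitz in mean square, and can be evaluated at several points with the same sample. For three problem classes, the complexity is
$$\Theta\Big(\frac{LR}{\epsilon}+\frac{\sigma^2}{\epsilon^2}\log^{\nu}\Big(2+\frac{LR}{\sigma}\Big)\Big).$$
The exponent is $\nu=0$ under the co-hypomonotonicity-type condition of Tran-Dinh and Nguyen-Trung with moduli $1/(64L)$ and $1/(128L)$, which includes co-coercivity in expectation. It is $\nu=1$ if every sample operator is monotone and $L$-Lipschitz. It is $\nu=2$ if $G+T$ is only monotone or $1/(64L)$-co-hypomonotone. One multiscale past-extragradient method, tuned with the problem parameters, attains all three bounds. The lower bounds hold for arbitrary randomized algorithms.

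**MSC classification:** 90C25, 90C15, 90C60, 47H05.

## 1. Introduction.

This paper studies the cost of solving the **stochastic generalized equation**
$$\text{Find } x^\star\in\mathbb R^D \text{ such that } 0\in\Phi x^\star,\qquad \Phi:=G+T,\qquad Gx=\mathbb E_\xi[\mathbf G(x,\xi)]. \tag{GE}$$
Throughout, $T$ is maximally monotone, and we are given $x^0$ and $R$ such that $\|x^0-x^\star\|\le R$ for some solution $x^\star$. Accuracy is measured by the residual $\operatorname{res}(x):=\operatorname{dist}(0,\Phi x)$.

**1.1. Problem classes and assumptions.** The following assumption is always in force.

**Assumption 1 (Oracle).** There exist $\sigma,L>0$ such that, for all $x$ and $y$,
$$\mathbb E\|\mathbf G(x,\xi)-Gx\|^2\le\sigma^2,\qquad \mathbb E\|\mathbf G(x,\xi)-\mathbf G(y,\xi)\|^2\le L^2\|x-y\|^2 .$$

We combine it with one of two structural conditions.

**Assumption 2 (Co-hypomonotonicity-type).** For some $\rho_c\in[0,\frac1{64L}]$ and all $(x,w),(x',w')\in\operatorname{gra}\Phi$,
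$$\langle w'-w,x'-x\rangle\ge-\tfrac1{64L}\|w'-w\|^2+\rho_c\,\mathbb E\|\mathbf G(x',\xi)-\mathbf G(x,\xi)\|^2 .$$

**Assumption 3 (Monotone samples).** Every $\mathbf G(\cdot,\xi)$ is monotone and $L$-Lipschitz continuous.

Assumption 2 is the condition introduced by Tran-Dinh and Nguyen-Trung [16], with their parameter $\rho_n$ set to $1/(64L)$. We consider three classes.

- **Class 0.** Assumption 2 holds with $\rho_c=1/(128L)$.
- **Class 1.** Assumption 3 holds.
- **Class 2.** Assumption 2 holds with $\rho_c=0$. This class contains the other two, and every instance with monotone $G$.

**1.2. Motivation and challenges.** Without noise, (GE) requires order $LR/\epsilon$ evaluations of $G$. Estimating a single value of $G$ to accuracy $\epsilon$ requires order $\sigma^2/\epsilon^2$ samples. The natural target for an accelerated variance-reduced method is the sum of these two costs.

In the expectation setting, [16] proves an $\widetilde{\mathcal O}(\epsilon^{-4})$ bound and announces $\widetilde{\mathcal O}(\epsilon^{-3})$ when $\rho_c>0$. For monotone problems, the target is known to be attainable up to logarithms [6, 9, 18], but the role of these logarithms has remained unclear. Lee and Kim [9] show that some logarithm is necessary under Assumption 1, and leave its power between one and three. Yoon and Loizou [18] obtain a squared logarithm for co-coercive samples and for monotone samples, and list its removal as future work.

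The difficulty is that a small residual requires locating a solution on many length scales. The noise may change from one scale to the next, and the errors made on different scales accumulate.

**1.3. Goal and approach.** We ask: *which properties of the samples allow the two costs simply to add, and what is the exact overhead when they do not?*

Our method takes proximal steps with geometrically decreasing stepsizes. Its cost is governed by how much the noise changes between consecutive steps. The condition $\rho_c>0$ of [16] controls this change directly. Monotone samples need not satisfy that condition, since they may be skew-symmetric. We show that a same-sample extragradient step *along the difference of two samples* creates an approximate version of it. The side effects of this correction telescope over the scales.

**1.4. Contributions.** Write $\kappa:=LR/\epsilon$ and $\ell:=\log(2+LR/\sigma)$, and suppose that $\kappa\ge30$.

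(a) For Class 0, we attain the optimal complexity $\Theta(\kappa+\sigma^2/\epsilon^2)$, with no logarithm.

(b) For Class 1, we prove that the complexity is $\Theta(\kappa+\sigma^2\ell/\epsilon^2)$. Thus one of the two logarithms in [18] can be removed and the other cannot. The corrected oracle behind the upper bound and the tensor construction behind the lower bound are the main new tools of this paper.

(c) For Class 2, we prove that the complexity is $\Theta(\kappa+\sigma^2\ell^2/\epsilon^2)$, and that this remains true for monotone equations.

All upper bounds allow $T\ne0$ and use $\mathcal O(\kappa)$ evaluations of the resolvent of $T$.

**1.5. Related work and comparison.** Table 1 lists the closest results, all stated for the unsquared residual.

*Table 1. Oracle complexity in the expectation setting.*

| Setting | Earlier upper bounds | This paper (tight) |
|---|---|---|
| Class 0 | $\widetilde{\mathcal O}(\epsilon^{-3})$, announced in [16] under a condition of this type; $\kappa+\frac{\sigma^2}{\epsilon^2}\log^2\kappa$ if co-coercive in expectation and $T=0$ [18] | $\kappa+\frac{\sigma^2}{\epsilon^2}$ |
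| Class 1 | $\kappa\log\kappa+\frac{\sigma^2}{\epsilon^2}\log^2\kappa$ if $T=0$ [18] | $\kappa+\frac{\sigma^2}{\epsilon^2}\ell$ |
| Class 2 | For monotone $G$: $\kappa^2+\frac{\sigma^2}{\epsilon^2}$, or $\kappa$ plus $\frac{\sigma^2}{\epsilon^2}$ times a cubed logarithm [9] | $\kappa+\frac{\sigma^2}{\epsilon^2}\ell^2$ |

**(a) Algorithms.** Geometrically increasing regularization is due to Allen-Zhu [1], and Chen and Luo [6] extended it to minimax problems. The cubed-logarithm bounds in [6, 9] do not require sample reuse. The methods in [9] also use a fixed number of calls per iteration, a restriction that we do not impose. Our inner loop is Popov's method [13], and our estimators combine SVRG [8] and SARAH [11]. The corrected oracle is inspired by the same-sample extragradient step of Mishchenko et al. [10] and by Spingarn's partial inverse [15].

**(b) Lower bounds.** Foster et al. [7] obtain one logarithm from noisy binary search, and [9] extends their construction to reusable samples. Neither result asserts monotonicity of the samples. We use random embeddings and zero-chains as in [4, 17], and the Bernoulli masking of Arjevani et al. [2]. The deterministic and statistical lower bounds are classical; see, e.g., [7, 12]. We reprove them briefly for our oracle model.

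**1.6. Paper organization.** Section 2 fixes the oracle model and gives examples. Section 3 presents the method and its complexity. Section 4 states the lower bounds. Section 5 proves both theorems, and the appendix proves the technical lemmas.

## 2. Background, Preliminaries, and Examples.

### 2.1. Notation and concepts.

We write $J_{\eta T}:=(\mathbb I+\eta T)^{-1}$ and $s_+:=\max\{s,0\}$. The letters $c$ and $C$ denote positive absolute constants. For a random vector $Y$, let $\operatorname{Var}[Y]:=\mathbb E\|Y-\mathbb EY\|^2$. Define
$$V(x):=\operatorname{Var}[\mathbf G(x,\xi)],\qquad \mathsf d(x,y)^2:=\operatorname{Var}[\mathbf G(x,\xi)-\mathbf G(y,\xi)].$$
The function $\mathsf d$ satisfies the triangle inequality. By Assumption 1,
$$0\le V(x)\le\sigma^2,\qquad \mathsf d(x,y)\le\min\{2\sigma,\,L\|x-y\|\}. \tag{1}$$

In all three classes, $J_{\tau\Phi}$ is everywhere defined, single-valued, and Lipschitz for $\tau\ge1/L$. Indeed, $x\mapsto J_{T/(2L)}(z-Gx/(2L))$ is a contraction for every $z$, so $\Phi^{-1}+\frac1{2L}\mathbb I$ is surjective. By Minty's theorem [3, Theorem 21.1], the monotone operator $\Phi^{-1}+\frac1{64L}\mathbb I$ is maximal. The claim follows from $J_{\tau\Phi}=\mathbb I-\tau(\Phi^{-1}+\tau\mathbb I)^{-1}$.

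### 2.2. The oracle model.

An i.i.d. sequence $\xi_1,\xi_2,\dots$ is drawn and is not shown to the algorithm. In one call, the algorithm chooses a point $x$ and an index $i$, and receives $\mathbf G(x,\xi_i)$. Indices may be reused. The algorithm may be randomized, and it knows $T$, the class, and the parameters.

Let $\mathcal N_\nu$ be the least $N$ with the following property. In every dimension, some algorithm uses at most $N$ calls and, on every instance of Class $\nu$, returns $\hat x$ with $\mathbb P(\operatorname{res}(\hat x)\le\epsilon)\ge2/3$.

### 2.3. Examples.

**(a)** If $\mathbb E\|\mathbf G(x,\xi)-\mathbf G(y,\xi)\|^2\le L\langle Gx-Gy,x-y\rangle$ and the variance is bounded, the instance belongs to Class 0. This covers gradients of smooth convex losses. Class 0 also contains nonmonotone instances, such as $L$-Lipschitz, $\frac1{128L}$-co-hypomonotone equations with additive noise.

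**(b)** Saddle operators of $L$-smooth convex-concave losses satisfy Assumption 3. Convex constraints and regularizers are absorbed in $T$.

## 3. A Multiscale Variance-Reduced Past-Extragradient Method.

### 3.1. The corrected oracle.

For independent samples $\xi,\xi'$ and a parameter $\omega\ge0$, define
$$\mathbf k(x):=\mathbf G(x,\xi)-\mathbf G(x,\xi'),\qquad \mathbf G_\omega(x):=\tfrac12\big[\mathbf G(x-\omega\mathbf k(x),\xi)+\mathbf G(x+\omega\mathbf k(x),\xi')\big].$$
One evaluation costs four calls. Let $G_\omega x:=\mathbb E[\mathbf G_\omega(x)]$ and $\Phi_\omega:=G_\omega+T$, so that $\Phi_0=\Phi$. In Classes 1 and 2 we set $\rho_c:=0$.

**Lemma 1.** *Let $0\le\omega'\le\omega\le\frac1{16L}$. Suppose that either Assumption 2 holds and $\omega=0$, or Assumption 3 holds and $\rho_c=0$. Then $G_\omega$ is $\frac98L$-Lipschitz, and*
$$\mathbb E\|\mathbf G_\omega(x)-\mathbf G_0(x)\|^2\le2L^2\omega^2\sigma^2 .$$
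*Moreover, for $(x,w)\in\operatorname{gra}\Phi_\omega$ and $(x',w')\in\operatorname{gra}\Phi_{\omega'}$,*
$$\langle w'-w,x'-x\rangle\ge-\frac{\|w'-w\|^2}{64L}+(\rho_c+\omega')\,\mathsf d(x,x')^2-\frac{\omega-\omega'}2\big[V(x')-V(x)\big]-8L\omega^2\sigma^2. \tag{2}$$

The proof is in Appendix A.1. In (2), the parameter $\omega'$ plays the role of $\rho_c$. Decreasing $\omega$ costs a *difference* of variances, and these differences will telescope.

### 3.2. The proposed algorithm.

**Parameters.** Let $\delta:=\epsilon/4000$, $S:=\sigma^2/\delta^2$, and $\eta:=1/(5L)$. Let $M$ be the smallest power of two with $M\ge\max\{1,S\}$. Let $m$ be the smallest integer with $2^{m+3}\ge LR/\delta$. For $j=0,\dots,m$, set
$$\lambda_j:=2^{m-j+3},\qquad \tau_j:=\frac{\lambda_j}L,\qquad \omega_j:=\begin{cases}\min\{\frac{\tau_j}M,\frac1{16L}\}&\text{in Class 1},\\ 0&\text{otherwise},\end{cases}\qquad \varrho_j:=\rho_c+\omega_j .$$
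Stage $j$ is called *coarse* if $\lambda_j>\sqrt S$, and *fine* otherwise. Let $J$ be the number of coarse stages. With $\Lambda:=2\cdot10^4$, the sample budgets are
$$N_j:=\lceil\Lambda(\lambda_j+B_j)\rceil,\qquad B_j:=\begin{cases}\lambda_j\sqrt S& j\text{ fine},\\ \tau_j/\varrho_j+S\cdot\mathbf 1_{\{j=0\}}& j\text{ coarse},\ \varrho_j>0,\\ JS& j\text{ coarse},\ \varrho_j=0.\end{cases} \tag{3}$$

**The method.** Set $x^{-1}:=x^0$, and let $\bar g^0$ be the average of $\lceil S\rceil$ independent samples of $\mathbf G(x^0,\cdot)$. In stage $j$, define
$$\widetilde H_j(y;n):=\bar g^j+\frac1n\sum\big[\mathbf G_{\omega_j}(y)-\mathbf G_0(x^j)\big]+\frac{y-x^j}{\tau_j}.$$
The sum runs over $n$ fresh pairs $(\xi,\xi')$, and both terms in a bracket use the same pair.

Stage $j$ starts from $z^0:=y^{-1}:=x^j+\frac12(x^j-x^{j-1})$ and $g^{-1}:=\widetilde H_j(z^0;N_j)$. For $k=0,\dots,2000\lambda_j-1$, it updates
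$$\begin{cases}y^k:=J_{\eta T}(z^k-\eta g^{k-1}),\\ g^k:=\widetilde H_j\big(y^k;\lceil N_j/(5\lambda_j)\rceil\big),\\ z^{k+1}:=y^k-\eta(g^k-g^{k-1}).\end{cases}\tag{MPEG}$$
It then chooses $x^{j+1}$ uniformly among the points $y^k$ with $k\ge0$. Finally, using $N_j$ fresh samples, it sets
$$\bar g^{j+1}:=\bar g^j+\frac1{N_j}\sum\big[\mathbf G(x^{j+1},\xi)-\mathbf G(x^j,\xi)\big].$$
The output is $\hat x:=x^{m+1}$.

### 3.3. Main result 1: Upper bounds.

**Theorem 1.** *Let Assumption 1 hold and let $0<\epsilon\le LR/30$. In each case below, (MPEG) achieves $\mathbb E[\operatorname{res}(\hat x)^2]\le\epsilon^2$ with $\mathcal O(\kappa)$ evaluations of $J_{\eta T}$. Its number of oracle calls is deterministic and is bounded as follows.*

(a) *Under Assumption 2 with $\rho_c>0$, it is $\mathcal O\big(\frac R{\rho_c\epsilon}+\frac{\sigma^2}{\epsilon^2}\big)$.*

(b) *Under Assumption 3, it is $\mathcal O\big(\kappa+\frac{\sigma^2}{\epsilon^2}\ell\big)$.*

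(c) *Under Assumption 2 with $\rho_c=0$, it is $\mathcal O\big(\kappa+\frac{\sigma^2}{\epsilon^2}\ell^2\big)$.*

**Remark 1.** The constants have not been optimized. Unlike the method in [16], (MPEG) has two loops and a prescribed tolerance, and we do not claim almost sure convergence of its iterates.

## 4. Lower Bounds and Tight Complexity.

### 4.1. Main result 2: Lower bounds.

**Theorem 2.** *Let $L,R,\sigma>0$ and $0<\epsilon\le LR/30$. In the model of Subsection 2.2, the following bounds hold.*

(a) *$\mathcal N_\nu\ge c(\kappa+\sigma^2/\epsilon^2)$ for $\nu=0,1,2$.*

(b) *$\mathcal N_1\ge c\,\sigma^2\ell/\epsilon^2$.*

(c) *$\mathcal N_2\ge c\,\sigma^2\ell^2/\epsilon^2$.*

*All hard instances have $T=0$ and monotone $G$. Their dimension is finite but may be very large.*

### 4.2. The resulting characterization.

Apply Theorem 1 with tolerance $\epsilon/2$ and use Markov's inequality. Together with Theorem 2, this gives the following.

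**Corollary 1.** *For $L,R,\sigma>0$, $0<\epsilon\le LR/30$, and $\nu\in\{0,1,2\}$,*
$$\mathcal N_\nu=\Theta\Big(\frac{LR}\epsilon+\frac{\sigma^2}{\epsilon^2}\log^\nu\Big(2+\frac{LR}\sigma\Big)\Big),$$
*with absolute constants.*

**Remark 2.** If $LR/\sigma=\sigma/\epsilon=\sqrt\kappa$, the three complexities have orders $\kappa$, $\kappa\log\kappa$, and $\kappa\log^2\kappa$. In particular, for total oracle calls with reusable, mean-square Lipschitz samples, the logarithmic power left open in [9] equals two.

## 5. The Detailed Proofs of Theorems 1 and 2.

### 5.1. The full proof of Theorem 1.

#### 5.1.1. Key technical lemmas.

Let $b^j:=\bar g^j-Gx^j$. Stage $j$ approximates a point $p^j$ satisfying
$$u^j:=\frac{x^j-p^j}{\tau_j},\qquad w^j:=u^j-b^j\in\Phi_{\omega_j}p^j .$$
Such a point is a fixed point of
$$p\mapsto J_{\tau_j\Phi}\big(x^j-\tau_jb^j-\tau_j(G_{\omega_j}p-Gp)\big).$$
By Lemma 1, this map is continuous and has bounded range, so Brouwer's theorem applies. The fixed-point set has closed graph in $(x^j,b^j)$, and we fix a measurable selection [14, Corollary 14.6]. All second moments below are finite, because the maps involved are Lipschitz and the variance is bounded.

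Let $s_j:=L\omega_j^2\sigma^2/\tau_j$. For $(y,w)\in\operatorname{gra}\Phi_{\omega_j}$, define
$$\mathcal E_j(y,w):=\frac{\|y-p^j\|^2}{\tau_j^2}+\frac2{\tau_j}\Big[\langle w-w^j,y-p^j\rangle+\frac{\|w-w^j\|^2}{50L}\Big]+16s_j .$$
Since $2(\frac1{50}-\frac1{64})\ge\frac1{128}$, inequality (2) with $\omega'=\omega=\omega_j$ gives
$$\mathcal E_j(y,w)\ge\frac{\|y-p^j\|^2}{\tau_j^2}+\frac{\|w-w^j\|^2}{128\lambda_j}+\frac{2\varrho_j}{\tau_j}\mathsf d(y,p^j)^2. \tag{4}$$

The resolvent step in (MPEG) produces $v^k:=(z^k-y^k)/\eta-g^{k-1}\in Ty^k$. Let $\hat w^{j+1}:=G_{\omega_j}y^k+v^k$, where $k$ is the index selected for $x^{j+1}$. We track five quantities:
$$U_j:=\mathbb E\|u^j\|^2,\qquad E_j:=\mathbb E\,\mathcal E_j(x^{j+1},\hat w^{j+1}),\qquad Z_j:=\frac{\mathbb E\,\mathsf d(x^j,x^{j+1})^2}{N_j},$$
$$W_j:=\mathbb E\|w^{j+1}-w^j\|^2,\qquad \Delta_j:=\frac{\varrho_{j+1}}{\tau_{j+1}}\,\mathbb E\,\mathsf d(p^j,p^{j+1})^2 .$$
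The last two are defined for $j<m$. The increment $b^{j+1}-b^j$ has conditional mean zero, and its second moment is $Z_j$.

**Lemma 2 (One stage).** *For $0\le j\le m$,*
$$E_j\le\frac1{400\tau_j^2}\,\mathbb E\Big[\|z^0-p^j\|^2+\frac{\|z^0-x^j\|^2}{N_j}\Big]+6Z_j+41s_j .$$

The proof is in Appendix A.2. The next lemma shows that errors from different stages add in squares.

**Lemma 3 (Consecutive stages).** *For $j<m$, let $\mu_j:=(\omega_j-\omega_{j+1})/\tau_{j+1}$. Then*
$$U_{j+1}+\tfrac12W_j+2\Delta_j\le U_j+Z_j+16E_j+\mu_j\mathbb E\big[V(p^{j+1})-V(p^j)\big]+32s_j. \tag{5}$$
*In addition, $U_0\le5\delta^2$.*

**Proof.** Write $\tau:=\tau_{j+1}$ and
$$\tilde u:=u^j+b^{j+1}-b^j,\qquad r:=w^{j+1}-w^j=u^{j+1}-\tilde u,\qquad e:=x^{j+1}-p^j .$$
Since $p^{j+1}-p^j=e-\tau u^{j+1}$, we have
$$-\tfrac2\tau\langle r,p^{j+1}-p^j\rangle=\|u^{j+1}\|^2-\|\tilde u\|^2+\|r\|^2-\tfrac2\tau\langle r,e\rangle. \tag{6}$$
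By (2) and $L\tau\ge8$, the left-hand side is at most
$$\tfrac14\|r\|^2-\tfrac{2\varrho_{j+1}}\tau\mathsf d(p^j,p^{j+1})^2+\mu_j\big[V(p^{j+1})-V(p^j)\big]+32s_j .$$
Young's inequality gives $\frac2\tau\langle r,e\rangle\le\frac14\|r\|^2+16\|e\|^2/\tau_j^2$. Take expectations, and use (4) and $\mathbb E\|\tilde u\|^2=U_j+Z_j$. This proves (5).

For the initial bound, apply (2) to $(p^0,w^0)$ with $\omega=\omega_0$ and to $(x^\star,0)$ with $\omega'=0$. Since $8L\omega_0\le\frac12$,
$$\langle w^0,p^0-x^\star\rangle\ge-\tfrac1{64L}\|w^0\|^2-\omega_0\sigma^2 .$$
Expand as in (6), now with $r=w^0$, $\tilde u=b^0$, and $e=x^0-x^\star$. We obtain
$$\|u^0\|^2\le\|b^0\|^2+\frac{2R^2}{\tau_0^2}+\frac{2\omega_0\sigma^2}{\tau_0}\le\|b^0\|^2+4\delta^2 .$$
Finally, $\mathbb E\|b^0\|^2\le\delta^2$. $\square$

#### 5.1.2. The proof of Theorem 1.

Let $\bar U:=\max_jU_j$. Let $\bar E,\bar Z,\bar W,\bar\Delta$ be the *sums* of the corresponding sequences, and put
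$$X:=\bar U+\bar W+\bar\Delta+\bar E .$$

**Step 1 (*The correction telescopes*).** Outside Class 1, $s_j=\mu_j=0$. In Class 1,
$$s_j=\sigma^2\min\Big\{\frac{\lambda_j}{M^2},\frac1{256\lambda_j}\Big\}.$$
Summing two geometric series gives $\sum_js_j\le\sigma^2/M\le\delta^2$.

Since $M$ and $\lambda_j$ are powers of two, $\mu_j$ equals $0$ up to some index and equals $1/M$ afterwards. By (1), every partial sum of the variance differences in (5) is therefore at most $\sigma^2/M\le\delta^2$.

Summing (5), we see that both $\bar U$ and $\frac12\bar W+2\bar\Delta$ are at most $38\delta^2+\bar Z+16\bar E$. Hence
$$X\le114\delta^2+3\bar Z+49\bar E. \tag{7}$$

**Step 2 (*The warm starts have summable errors*).** Let $\hat u^j:=(x^j-x^{j+1})/\tau_j$ and $\hat u^{-1}:=0$. By (4), $\mathbb E\|\hat u^j-u^j\|^2\le E_j$, so $\mathbb E\|\hat u^j\|^2\le2X$.

In stage $j$,
$$z^0-x^j=-\tau_j\hat u^{j-1},\qquad z^0-p^j=\tau_j(u^j-\hat u^{j-1}).$$
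For $j\ge1$, we have $\mathbb E\|u^j-\hat u^{j-1}\|^2\le3(W_{j-1}+Z_{j-1}+E_{j-1})$. For $j=0$, this expectation equals $U_0$. Moreover, $\sum_j1/N_j\le\sum_j1/\lambda_j\le\frac14$. Summing the bounds of Lemma 2 yields
$$\bar E\le\tfrac1{100}X+7\bar Z+41\delta^2 .$$
Substituting into (7), we obtain
$$X\le4246\,\delta^2+692\,\bar Z. \tag{8}$$

**Step 3 (*The total sampling error*).** On a fine stage, (1) gives $\mathbb E\,\mathsf d(x^j,x^{j+1})^2\le2\lambda_j^2X$. The values $\lambda_j$ on fine stages sum to at most $2\sqrt S$. By (3), these stages contribute at most $4X/\Lambda$ to $\bar Z$.

In case (c), each coarse stage has $Z_j\le4\sigma^2/(\Lambda JS)$. The coarse stages thus contribute at most $4\delta^2/\Lambda$.

In cases (a) and (b), a coarse stage $j=0$ contributes at most $4\delta^2/\Lambda$. For $j\ge1$, apply the triangle inequality through $p^{j-1}$ and $p^j$. Using (4), $\varrho_j\le\varrho_{j-1}$, and $\tau_{j-1}=2\tau_j$, we get
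$$\frac{\varrho_j}{\tau_j}\,\mathbb E\,\mathsf d(x^j,x^{j+1})^2\le3\big(E_{j-1}+\Delta_{j-1}+\tfrac12E_j\big).$$
Since $N_j\ge\Lambda\tau_j/\varrho_j$ on coarse stages, those with $j\ge1$ contribute at most $5X/\Lambda$.

In every case, $\bar Z\le(4\delta^2+9X)/\Lambda$. Together with (8), this gives
$$X\le10^4\delta^2,\qquad \bar Z\le5\delta^2 .$$

**Step 4 (*The final residual*).** The vector $\hat w^{m+1}+G\hat x-G_{\omega_m}\hat x$ belongs to $\Phi\hat x$. Therefore
$$\operatorname{res}(\hat x)\le\|\hat w^{m+1}-w^m\|+\|u^m\|+\|b^m\|+\|G_{\omega_m}\hat x-G\hat x\| .$$
Recall that $\lambda_m=8$. By (4) and Lemma 1, the second moments of these four terms are at most $1024X$, $X$, $\delta^2+\bar Z$, and $16s_m$. Consequently, $(\mathbb E[\operatorname{res}(\hat x)^2])^{1/2}\le4000\delta=\epsilon$.

**Step 5 (*Oracle complexity*).** Stage $j$ uses $\mathcal O(N_j)$ calls and $\mathcal O(\lambda_j)$ resolvents. We have
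$$\sum_j\lambda_j=\mathcal O(\kappa),\qquad J\le m+1=\mathcal O(\kappa),\qquad J\le1+\big(\log_2(2LR/\sigma)\big)_+=\mathcal O(\ell).$$
On fine stages, $\sum_jB_j\le2S$. On coarse stages, $\sum_jB_j$ is at most $2\tau_0/\rho_c+S$ in case (a), at most $JM+32\lambda_0+S$ in case (b), and at most $J^2S$ in case (c). These bounds, with $L\le1/\rho_c$ in case (a), prove the theorem. $\square$

### 5.2. The full proof of Theorem 2.

Throughout this subsection, $T=0$ and $x^0=0$.

#### 5.2.1. Supporting lemmas.

For $r>0$, define
$$\chi_r(x):=\min\{1,(2-\|x\|/r)_+\},\qquad \psi_r(x):=2\min\big\{(\|x\|-\tfrac r2)_+,\tfrac{3r}2\big\}\frac x{\|x\|},$$
with $\psi_r(0):=0$. Thus $\chi_r=1$ on the ball of radius $r$, $\chi_r=0$ outside the ball of radius $2r$, and $\psi_r=0$ on the ball of radius $r/2$. Let $\Pi_r$ denote the projection onto the ball of radius $r$, and let $\mathcal S_\zeta$ denote coordinatewise soft-thresholding at level $\zeta$.

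**Lemma 4 (Monotone cutoff).** *Let $g$ be monotone and $L_g$-Lipschitz, with $\|g(x)\|\le A\|x\|$ whenever $r\le\|x\|\le2r$. Then both $\chi_rg+2A\psi_r$ and $(1-\chi_r)g+2A\psi_r$ are monotone and $(L_g+6A)$-Lipschitz.*

The next lemma handles arbitrary algorithms. Let the ambient space be a product of blocks $\mathbb R^D$, and let $\mathcal A$ be a finite set. Each $a\in\mathcal A$ is assigned to a block, and $x_{[a]}$ denotes the component of $x$ in that block. Let $u_a\sim\mathcal N(0,\mathbb I/D)$ be independent vectors in their assigned blocks, and let $U$ be the matrix with these columns. Consider an oracle
$$\mathbf F(x,\xi)=F_0(x)+\sum_{a\in\mathcal A}c_a(x,U^\top x,\xi)\,u_a,$$
where the functions $F_0$ and $c_a$ do not depend on $U$.

Let $\mathcal A_0\subseteq\mathcal A_1\subseteq\cdots$ be subsets of $\mathcal A$, where $\mathcal A_k$ is determined by the samples $\xi^{(1)},\dots,\xi^{(k)}$ used in the first $k$ calls. In the *censored run*, the answer to call $k$ omits all terms with $a\notin\mathcal A_k$.

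**Lemma 5 (Hidden directions).** *Suppose that, for some $\theta>0$ and all $k$, $x$, and $z$,*
$$|z_a|\le\theta\|x_{[a]}\|\ \ \forall a\notin\mathcal A_{k-1}\quad\Longrightarrow\quad c_a(x,z,\xi^{(k)})=0\ \ \forall a\notin\mathcal A_k. \tag{9}$$
*Fix $N$ and $\iota\in(0,\frac12]$, and let $D$ be large enough in terms of $|\mathcal A|$, $N$, $\theta$, and $\iota$. Then, for every algorithm making $N$ calls, the following hold together with probability at least $0.9$:*

- *$\|U^\top U-\mathbb I\|\le\iota$;*
- *the true and censored runs coincide;*
- *the output satisfies $|\langle u_a,\hat x\rangle|\le\theta\|\hat x_{[a]}\|$ for all $a\notin\mathcal A_N$.*

Lemmas 4 and 5 are proved in Appendices B.1 and B.2.

We call $U$ *admissible* if $\|U^\top U-\mathbb I\|\le\iota$, and we verify membership in a class only for such $U$. If the event "$U$ is admissible and the algorithm fails" has probability greater than $1/3$, then some fixed admissible $U$ defeats the algorithm.

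#### 5.2.2. The proof of Theorem 2(a).

Both instances below are monotone and have additive or zero noise, so they belong to all three classes.

**Step 1 (*The statistical term*).** On $\mathbb R$, let $\mathbf G(x,\xi):=2\epsilon(x/R-s)+\sigma\xi$, where $s\in\{-1,1\}$ and $\xi\sim\mathcal N(0,1)$. A point with residual at most $\epsilon$ has sign $s$. The calls reveal at most $N$ independent $\mathcal N(-2\epsilon s,\sigma^2)$ variables. By Pinsker's inequality, the two laws have total variation distance at most $2\epsilon\sqrt N/\sigma$. Success requires this distance to be at least $1/3$, so $N\ge\sigma^2/(36\epsilon^2)$.

**Step 2 (*The deterministic term*).** Let $n:=\lfloor\kappa/15\rfloor\ge2$, $\beta:=1-1/n$, and $\mathcal A:=\{1,\dots,n\}$, with one block. Define
$$Fx:=x-\beta\,U(1,\tilde z_1,\dots,\tilde z_{n-1})^\top,\qquad \tilde z:=\mathcal S_\zeta(U^\top\Pi_{2\sqrt n}x).$$
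Take $\iota\le1/(2n)$. Then $\mathbb I-F$ is a $(1-\frac1{2n})$-contraction, so $F$ is $2$-Lipschitz and $\frac1{2n}$-strongly monotone. Its zero satisfies $\|x^\star\|^2\le1+(1-\frac1{2n})\|x^\star\|^2$, that is, $\|x^\star\|^2\le2n$.

Condition (9) holds with $\mathcal A_k:=\{1,\dots,k\}\cap\mathcal A$ and $\theta:=\zeta/(2\sqrt n)$. Suppose that $N<n$ and that the conclusions of Lemma 5 hold. We claim that $\|F\hat x\|\ge1/(5\sqrt n)$.

If $\|\hat x\|>2\sqrt n$, the claim follows from strong monotonicity. Otherwise, let $z:=U^\top\hat x$, $z_0:=1$, and $r_t:=z_t-\beta z_{t-1}$. Then
$$\sum_{t=1}^n\beta^{n-t}r_t=z_n-\beta^n\le\zeta-\tfrac14,$$
so $\|r\|\ge(\frac14-\zeta)/\sqrt n$. On this ball, $U^\top F\hat x-r$ tends to zero uniformly as $\zeta,\iota\to0$. The claim follows for small $\zeta$ and $\iota$.

Finally, set $Gx:=\frac{Ls}2F(x/s)$ with $s:=R/\sqrt{2n}$. The residual of the output is then at least $LR/(10\sqrt2\,n)>\epsilon$. Thus $N\ge n$. $\square$

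**A reduction for parts (b) and (c).** If $LR/\sigma$ is bounded by an absolute constant, then so is $\ell$. If $\sigma/\epsilon$ is bounded by an absolute constant, then $\sigma^2\ell^2/\epsilon^2\le C(\sigma^2/\epsilon^2)(1+LR/\sigma)\le C\kappa$. In both cases, part (a) suffices. We may therefore assume that both ratios exceed any prescribed absolute constant.

#### 5.2.3. The proof of Theorem 2(b).

We build an average of $n$ monotone operators with $q\ge100$ levels. Solving one level takes a constant fraction of a pass over the components. The right-hand side of each level depends on all previous levels, which forces these passes to take place one after another.

We allow the algorithm to choose the component $i_k\in[n]:=\{1,\dots,n\}$ used in call $k$. This only increases its power.

**Step 1 (*The construction*).** Define index sets recursively by
$$I_t:=\prod_{j<t}(\{*\}\cup K_j),\qquad K_t:=I_t\times[n],$$
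where $I_1$ consists of the empty tuple. Level $t\le q$ has its own block $\mathbb R^D$ and its own Gaussian columns $U_t$, indexed by the disjoint union of $I_t$ and $K_t$. We write the ambient variable as $x=(16^{-t}X_t)_{t\le q}$.

Let $Q(s_1,s_2):=(s_2,-s_1)$ on $\mathbb R^2$, and set $\pi:=(1-\chi_\zeta)Q+2\psi_\zeta$. By Lemma 4, $\pi$ is monotone and $7$-Lipschitz. It vanishes on the ball of radius $\zeta/2$, and $\|\pi(s)-Qs\|\le8\zeta$ for all $s$.

For $z\in\mathbb R^{I_t}\times\mathbb R^{K_t}$ and $i\in[n]$, define $g_{t,i}(z)$ as follows. For each $w\in I_t$, its entries at $w$ and $(w,i)$ form the vector $\sqrt n\,\pi(z_w,z_{(w,i)})$. All its other entries are zero. This map is monotone and $7\sqrt n$-Lipschitz, and it vanishes at $0$.

Let $\tilde z_j$ be the $K_j$-part of $\mathcal S_\zeta(U_j^\top\Pi_{16}X_j)$. Let $\phi(z):=(1,z)/\sqrt{1+\|z\|^2}$, whose first entry is indexed by $*$. Define the unit vectors
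$$\Theta_t:=\bigotimes_{j<t}\phi(\tilde z_j)\in\mathbb R^{I_t},\qquad t\le q+1 .$$
Component $i$ is $\mathbf F(x,i):=(F_{t,i})_{t\le q}$, where
$$F_{t,i}:=X_t+\Big[\chi_8(X_t)\,U_tg_{t,i}(U_t^\top X_t)+28\sqrt n\,\psi_8(X_t)\Big]-U_t(\Theta_t,0). \tag{10}$$
Let $F_t:=\frac1n\sum_iF_{t,i}$ and $F:=(F_t)_{t\le q}$.

**Step 2 (*Membership in Class 1*).** For admissible $U$, we have $\|U_t\|^2\le2$. By Lemma 4, the bracket in (10) is monotone and $98\sqrt n$-Lipschitz in $X_t$, and it vanishes at $0$.

Consider two points $x$ and $x'$. The map $\phi$ is $1$-Lipschitz and takes values in the unit sphere. Hence the last terms of (10) at these two points differ by at most $2\sum_{j<t}\|X_j-X_j'\|$. With $\alpha_t:=4^{-t}\|X_t-X_t'\|$, we obtain
$$\langle\mathbf F(x,i)-\mathbf F(x',i),x-x'\rangle\ge\sum_t\alpha_t^2-2\sum_{j<t}4^{j-t}\alpha_j\alpha_t\ge\tfrac13\sum_t\alpha_t^2 .$$
Thus every component is monotone. Its Lipschitz constant is at most
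$$(1+98\sqrt n+2q)16^q\le C\sqrt n\,32^q .$$
Only the term containing $\chi_8$ depends on $i$, and its norm is at most $224\sqrt n$. The variance is therefore at most $Cnq$ everywhere.

Finally, $F_t$ is continuous and strongly monotone in $X_t$, and it does not depend on later levels. So $F$ has a zero, which can be found level by level. Taking the inner product of $F_t$ with $X_t$ gives, at every point,
$$\|X_t\|\le\sqrt2+\|F_t\|. \tag{11}$$
In particular, the zero satisfies $\|x^\star\|\le1$.

**Step 3 (*Discovery times*).** Given $i_1,\dots,i_N$, define times recursively:

- $\operatorname{time}(*):=0$.
- For $w\in I_t$, $\operatorname{time}(w)$ is the largest time of its entries, and is $0$ for the empty tuple.
- $\operatorname{time}(w,i)$ is the first $k\le N$ with $k>\operatorname{time}(w)$ and $i_k=i$. It is $\infty$ if there is no such $k$.

Let $\mathcal A_k$ consist of the indices with time at most $k$, and let $\theta:=\zeta/64$. We verify (9) at call $k$.

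Under the hypothesis of (9), soft-thresholding removes all coordinates with time at least $k$. Hence $\Theta_t$ is supported on indices with time less than $k$.

Next, consider a pair of indices $w$ and $(w,i_k)$. If $\operatorname{time}(w)<k$, both belong to $\mathcal A_k$. Otherwise, both lie outside $\mathcal A_{k-1}$. In that case, either $\chi_8(X_t)=0$, or the argument of $\pi$ has norm at most $16\sqrt2\,\theta\le\zeta/2$. The pair then contributes nothing.

This proves (9). When the conclusions of Lemma 5 hold, every vector $\tilde z_t$ at the output $\hat x$ is supported on indices with time at most $N$.

**Step 4 (*A small residual solves half of the levels*).** Suppose that $\|F\hat x\|\le\sqrt q/60$. Call level $t$ *good* if $\|F_t\|\le1/40$ at $\hat x$. At least $q/2$ levels are good.

On a good level, (11) gives $\|X_t\|\le2$, so $\chi_8(X_t)=1$ and $\psi_8(X_t)=0$. Write $U_t^\top X_t=(y,z)$, and let $B$ be the isometry defined by $(By)_{(w,i)}:=y_w/\sqrt n$. As $\zeta,\iota\to0$, uniformly on this ball,
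$$U_t^\top F_t-\big(y+B^\top z-\Theta_t,\ z-By\big)\to0 .$$
The affine map in parentheses vanishes at $(y,z)=(\Theta_t/2,B\Theta_t/2)$. Its linear part is the identity plus a skew-symmetric matrix, so its inverse has norm at most one. Also, $\|U_t^\top F_t\|\le\sqrt2/40<1/20$. We can thus fix $\zeta$ and $\iota$, depending only on $n$ and $q$, so that
$$\big\|\tilde z_t-\tfrac12B\Theta_t\big\|\le\tfrac1{20}\qquad\text{on every good level.} \tag{12}$$

**Step 5 (*The levels take time in sequence*).** The squared entries of $\Theta_t$ form a product distribution on $I_t$. Let $m_t$ be the largest integer such that this distribution gives probability at least $\frac12$ to $\{\operatorname{time}\ge m_t\}$. The time of a tuple is the maximum over its independent entries, so
$$0=m_1\le m_2\le\dots\le m_{q+1}\le N .$$

Fix a good level $t$. If $\operatorname{time}(w)\ge m_t$, then the finite values among $\operatorname{time}(w,1),\dots,\operatorname{time}(w,n)$ are distinct integers greater than $m_t$. Hence at least half of these $n$ times are at least $m_t+n/2$.

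It follows that $B\Theta_t$ has squared norm at least $\frac14$ on the set $\{\operatorname{time}\ge m_t+n/2\}$. By (12), $\tilde z_t$ has norm at least $\frac14-\frac1{20}=\frac15$ on this set, and $\|\tilde z_t\|\le1$. The squared entries of $\phi(\tilde z_t)$ therefore give this set probability at least $\frac1{50}$.

Now take any $50$ good levels $t_1<\dots<t_{50}$. By independence of the factors and $(1-\frac1{50})^{50}<\frac12$, we get $m_{t_{50}+1}\ge m_{t_1}+n/2$. Splitting the good levels into consecutive groups of $50$ yields
$$N\ge\frac n2\Big\lfloor\frac q{100}\Big\rfloor\ge\frac{nq}{400}.$$

**Step 6 (*Scaling*).** Set $\mathbf G(x,i):=\frac{60\epsilon}{\sqrt q}\mathbf F(x/R,i)$, with $i$ uniform on $[n]$. Its variance is at most $C_1n\epsilon^2$, so we choose $n:=\lfloor\sigma^2/(C_1\epsilon^2)\rfloor$. Every sample is then $C_2\sigma32^q/R$-Lipschitz, so we choose $q:=\lfloor\log_{32}(LR/(C_2\sigma))\rfloor$. Here $C_1$ and $C_2$ are absolute constants.

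By the reduction in Subsection 5.2.2, we may assume $n\ge1$ and $q\ge\max\{100,c\ell\}$. The instance belongs to Class 1. If $N<nq/400$, then with probability at least $0.9$ the matrix $U$ is admissible and the algorithm fails. $\square$

#### 5.2.4. The proof of Theorem 2(c).

We need a chain of length $n$ whose entries are bounded and whose Lipschitz constant is only $e^{\mathcal O(\sqrt n)}$. The following lemma is proved in Appendix B.3.

**Lemma 6.** *Let $n\ge1$ and $\gamma:=e^{-4\sqrt n}/(9n)$. There is a convex function $f:\mathbb R^n\to[-1,\infty)$ with $f(0)\le0$ such that $v:=-\nabla f$ is $(1/\gamma)$-Lipschitz, takes values in $[0,4]^n$, and has the following properties.*

(i) *If $0\le r<n$ and $|z_t|\le\gamma$ for all $t>r$, then $v_t(z)=0$ for all $t>r+1$.*

(ii) *If $|z_n|\le\gamma$, then $\|v(z)\|>1$.*

**Step 1 (*The mean operator*).** Use one block, with $\mathcal A:=[n]$, $\iota:=\frac12$, and $\theta:=\gamma/64$. Define
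$$Fx:=\tfrac18x-\chi_{16}(x)\,Uv(U^\top x)+2\sqrt n\,\psi_{16}(x).$$
By Lemma 4, $F$ is $\frac18$-strongly monotone and $(C/\gamma)$-Lipschitz.

On the ball of radius $8$, we have $Fx=x/8+\nabla\bar f(x)$, where $\bar f(x):=f(U^\top x)$. Convexity gives
$$\langle\nabla\bar f(x),x\rangle\ge\bar f(x)-\bar f(0)\ge-1 .$$
The minimizer of $\bar f+\|\cdot\|^2/16$ thus has norm at most $\sqrt8<3$, and it is the zero of $F$.

We claim that
$$|\langle u_n,x\rangle|\le\theta\|x\|\quad\Longrightarrow\quad\|Fx\|\ge\tfrac12. \tag{13}$$
For $\|x\|>8$, this follows from strong monotonicity. For $\|x\|\le8$, Lemma 6(ii) gives $\|Fx\|^2\ge\|Uv\|^2-\frac14\ge\frac14$.

**Step 2 (*The oracle*).** Let $\xi=(\xi_1,\dots,\xi_n)$ have independent Bernoulli$(\mathbf p)$ entries. With $z:=U^\top x$, define
$$\Gamma_t(z):=\min\Big\{1,\Big(2-\frac2\gamma\max_{i\ge t}|z_i|\Big)_+\Big\},$$
$$\mathbf F(x,\xi):=Fx-\chi_{16}(x)\sum_{t=1}^n\Big(\frac{\xi_t}{\mathbf p}-1\Big)\Gamma_t(z)v_t(z)\,u_t .$$
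This oracle is unbiased.

If $t$ is the first index with $\Gamma_t(z)>0$, then Lemma 6(i) gives $v_i(z)=0$ for all $i>t$. So at most one summand is nonzero, and the variance is at most $32/\mathbf p$.

Each function $\chi_{16}\Gamma_tv_t$ is $(C/\gamma)$-Lipschitz in $x$. By independence of the entries of $\xi$, the mean-square Lipschitz constant of $\mathbf F$ is at most $C\sqrt n/(\gamma\sqrt{\mathbf p})$.

**Step 3 (*The rate of progress*).** Let $\mathcal A_k:=\{1,\dots,r_k\}$, where $r_0:=0$ and
$$r_k:=r_{k-1}+\xi^{(k)}_{r_{k-1}+1}$$
until $r_k$ reaches $n$.

To verify (9), we may assume $\|x\|\le32$, since $\chi_{16}(x)=0$ otherwise. Then $|z_t|\le\gamma/2$ for all $t>r_{k-1}$. The coefficients with $t>r_{k-1}+1$ vanish by Lemma 6(i). For $t=r_{k-1}+1$, we have $\Gamma_t=1$, so the coefficient is proportional to $\xi^{(k)}_t$. This proves (9).

In the censored run, the first $k-1$ answers involve only sample entries with index at most $r_{k-1}$. The entry tested at call $k$ has either never been inspected or is already known to be zero. Hence $\mathbb E[r_N]\le N\mathbf p$, even when samples are reused.

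If $N\le n/(8\mathbf p)$, then $\mathbb P(r_N=n)\le\frac18$. By Lemma 5 and (13), with probability at least $\frac34$ the matrix $U$ is admissible and $\|F\hat x\|\ge\frac12$.

**Step 4 (*Scaling*).** Set $\mathbf G(x,\xi):=4\epsilon\,\mathbf F(3x/R,\xi)$ and $\mathbf p:=512\epsilon^2/\sigma^2$. The variance is at most $\sigma^2$, and the mean-square Lipschitz constant is at most $\sigma e^{C_3\sqrt n}/R$ for an absolute constant $C_3$. Choose
$$n:=\big\lfloor C_3^{-2}\log^2(LR/\sigma)\big\rfloor .$$
By the reduction in Subsection 5.2.2, we may assume $\mathbf p\le1$ and $n\ge\max\{1,c\ell^2\}$. The instance belongs to Class 2 and requires more than $n/(8\mathbf p)\ge c\sigma^2\ell^2/\epsilon^2$ calls. $\square$

## Appendix A. The Proofs of Lemmas 1 and 2.

### A.1. The proof of Lemma 1.

If Assumption 2 holds and $\omega=0$, all claims follow directly from Assumptions 1 and 2. So let Assumption 3 hold.

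The maps $x\mapsto x\pm\omega\mathbf k(x)$ are $(1+2L\omega)$-Lipschitz, which gives the Lipschitz bound. Moreover, $\|\mathbf G_\omega(x)-\mathbf G_0(x)\|\le L\omega\|\mathbf k(x)\|$ and $\mathbb E\|\mathbf k(x)\|^2=2V(x)$. This gives the second-moment bound.

Write $k:=\mathbf k(x)$ and $k':=\mathbf k(x')$. Let
$$\tilde k:=\mathbf G(x-\omega k,\xi)-\mathbf G(x+\omega k,\xi'),$$
and define $\tilde k'$ in the same way from $(x',\omega')$.

Apply monotonicity of $\mathbf G(\cdot,\xi)$ at $x-\omega k$ and $x'-\omega'k'$. Apply monotonicity of $\mathbf G(\cdot,\xi')$ at $x+\omega k$ and $x'+\omega'k'$. Adding the two inequalities gives
$$2\langle\mathbf G_{\omega'}(x')-\mathbf G_\omega(x),x'-x\rangle\ge\langle\tilde k'-\tilde k,\ \omega'k'-\omega k\rangle. \tag{14}$$

We have $\|\tilde k-k\|\le2L\omega\|k\|$ and $\|\tilde k'-k'\|\le2L\omega\|k'\|$. By the Cauchy–Schwarz inequality, replacing $\tilde k'-\tilde k$ by $k'-k$ changes the expectation of the right-hand side of (14) by at most
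$$(4\sqrt2L\omega\sigma)(2\sqrt2\omega\sigma)=16L\omega^2\sigma^2 .$$
Furthermore,
$$\begin{aligned}\langle k'-k,\omega'k'-\omega k\rangle&=\omega'\|k'-k\|^2-(\omega-\omega')\langle k'-k,k\rangle\\&\ge\omega'\|k'-k\|^2-\tfrac{\omega-\omega'}2\big(\|k'\|^2-\|k\|^2\big).\end{aligned}$$
Take expectations and use $\mathbb E\|k'-k\|^2=2\,\mathsf d(x,x')^2$. Dividing by two and adding the monotonicity inequality for $T$ proves (2). $\square$

### A.2. The proof of Lemma 2.

We drop the index $j$ from $\tau,\lambda,\omega,s,N,p$, and $\mathcal E$. Define
$$Hy:=G_\omega y+b^j+\frac{y-x^j}\tau,\qquad e^k:=g^k-Hy^k .$$
The map $H$ is $\frac54L$-Lipschitz, so $\eta H$ is $\frac14$-Lipschitz. Given the past, $e^k$ has mean zero. By Lemma 1, one summand of $\widetilde H_j(y;n)$ has variance at most
$$2\cdot\tfrac12\mathsf d(y,x^j)^2+4L^2\omega^2\sigma^2=\mathsf d(y,x^j)^2+4\lambda s. \tag{15}$$

Let $w_k:=G_\omega y^k+v^k$ and
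$$r^k:=Hy^k+v^k=(w_k-w^j)+\frac{y^k-p}\tau .$$
Then $z^{k+1}=z^k-\eta(r^k+e^k)$. Set
$$\alpha_k:=\mathbb E\|z^k-y^k\|^2,\qquad\beta_k:=\mathbb E\|z^{k+1}-y^k\|^2,\qquad\varepsilon_k:=\eta^2\mathbb E\|e^k\|^2,$$
and note that $\beta_{-1}=0$. We have the following three relations:
$$\begin{aligned}\mathbb E\|z^{k+1}-p\|^2&=\mathbb E\|z^k-p\|^2-2\eta\,\mathbb E\langle r^k,y^k-p\rangle+\beta_k-\alpha_k,\\ \beta_k&\le\tfrac14(\alpha_k+\beta_{k-1})+2\varepsilon_{k-1}+\varepsilon_k,\\ \eta^2\mathbb E\|r^k\|^2&\le\mathbb E\|z^{k+1}-z^k\|^2\le2(\alpha_k+\beta_k).\end{aligned}$$
The first is an expansion of squares. The second follows from
$$\beta_k=\eta^2\mathbb E\|Hy^k-Hy^{k-1}-e^{k-1}\|^2+\varepsilon_k$$
and $\mathbb E\|y^k-y^{k-1}\|^2\le2(\alpha_k+\beta_{k-1})$. The third uses that $e^k$ is centered.

Let $P_k:=\mathbb E\|z^k-p\|^2+\frac12\beta_{k-1}$. Add twice the second relation to the first, and then use the third. This gives
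$$P_{k+1}+2\eta\,\mathbb E\Big[\langle r^k,y^k-p\rangle+\frac{\|r^k\|^2}{40L}\Big]\le P_k+4\varepsilon_{k-1}+2\varepsilon_k .$$
By Young's inequality, $\|r^k\|^2\ge\frac45\|w_k-w^j\|^2-4\|y^k-p\|^2/\tau^2$. Since $L\tau\ge8$, the bracket is at least $\frac\tau2[\mathcal E(y^k,w_k)-16s]$.

Sum over the $K:=2000\lambda$ iterations and divide by $K\eta\tau=400\tau^2$. Using $\eta/\tau=1/(5\lambda)$, we obtain
$$E_j\le16s+\frac{\mathbb E\|z^0-p\|^2+4\varepsilon_{-1}}{400\tau^2}+\frac6{5\lambda K}\sum_{k=0}^{K-1}\mathbb E\|e^k\|^2 .$$
By (15), the batch size, the uniform choice of $x^{j+1}$, and $N\ge\lambda$, the last term is at most $6Z_j+24s$. By (15) and (1),
$$4\varepsilon_{-1}\le\frac{\mathbb E\|z^0-x^j\|^2}N+\tau^2s .$$
Substituting these two bounds proves the lemma. $\square$

## Appendix B. The Proofs of Lemmas 4, 5, and 6.

### B.1. The proof of Lemma 4.

Almost everywhere, the Jacobian of $\psi_r$ is symmetric with eigenvalues in $[0,2]$. On the annulus $r<\|x\|<2r$, its eigenvalues lie in $[1,2]$.

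The Jacobian of $\chi_rg$ is $\chi_rg'+g\nabla\chi_r^\top$. The second term vanishes off the annulus and has norm at most $2A$ on it. Hence the Jacobian of $\chi_rg+2A\psi_r$ has positive semidefinite symmetric part and norm at most $L_g+6A$ almost everywhere. The map is locally Lipschitz, so both claims follow. The same argument applies to $1-\chi_r$. $\square$

### B.2. The proof of Lemma 5.

Consider the censored run, and regard its output as query $N+1$. Fix $a\in\mathcal A$. Condition on the samples, the internal randomness of the algorithm, and all columns other than $u_a$. Let $Y_a$ be the span of the components $x^k_{[a]}$ of those queries for which $a\notin\mathcal A_{k-1}$.

These queries, and the event that $a\notin\mathcal A_{k-1}$, depend on $u_a$ only through its inner products with earlier queries. Apply Gram–Schmidt orthogonalization to them in order. Conditionally on the past, the coordinate of $u_a$ along each new direction has law $\mathcal N(0,1/D)$. The projection of $u_a$ onto $Y_a$ therefore has second moment at most $(N+1)/D$.

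By Markov's inequality and a union bound, all these projections have norm at most $\theta$, except with probability $|\mathcal A|(N+1)/(D\theta^2)$. On that event, (9) shows that censoring never changes an answer. The two runs then coincide by induction, and the bound on the output holds.

Finally, $U^\top U\to\mathbb I$ in probability as $D\to\infty$. $\square$

### B.3. The proof of Lemma 6.

**Step 1 (*A convex recursion*).** Let $a:=1/\sqrt n$, and let
$$h(s):=\tfrac12\big(s+\sqrt{s^2+4a}\big)$$
be the smoothing of $s_+$ used in [5]. This function is positive, convex, increasing, and $1$-Lipschitz. It satisfies
$$h(1-a)=1,\qquad h(s)-\frac a{h(s)}=s,\qquad h'(s)=\Big(1+\frac a{h(s)^2}\Big)^{-1}.$$
For $v\in\mathbb R^n$, define
$$y_n:=1,\qquad y_{t-1}:=h\big(\max\{y_t-v_t-a,\,-2\}\big)\quad(t=n,\dots,1),\qquad\Psi(v):=y_0 .$$
The function $\Psi$ is convex, and $\Psi(0)=1$. For $v\ge0$, all $y_t$ lie in $(0,1]$. We use two further properties.

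- *Saturation.* If $v\ge0$ and $v_t>3$, replacing $v_t$ by $3$ leaves $\Psi(v)$ unchanged.
- *Exchange.* If $i<j$ and $s\ge0$, then $\Psi(v+se_i-se_j)\le\Psi(v)$. Indeed, lowering $v_j$ by $s$ raises $y_i$ by at most $s$, and raising $v_i$ by $s$ compensates for this.

**Step 2 (*A lower bound on the last derivative*).** Let $v\ge0$ and $\|v\|\le1$. Then $y_t-v_t-a>-2$ for all $t$, so $\Psi$ is smooth near $v$.

Set $k_t:=a/y_{t-1}$. The recursion gives $k_t=v_t+a+y_{t-1}-y_t$. Multiplying by $k_t$, we get
$$k_t^2=k_t(v_t+a)+a\Big(1-\frac{y_t}{y_{t-1}}\Big)\le k_t(v_t+a)+a\log\frac{y_{t-1}}{y_t}.$$
Sum over $t$ and use $y_0\le y_n$. This yields $\|k\|^2\le\|k\|(\|v\|+a\sqrt n)$, so $\|k\|\le2$. By the chain rule,
$$-\partial_n\Psi(v)=\prod_{t=1}^n\Big(1+\frac{k_t^2}a\Big)^{-1}\ge e^{-4\sqrt n}=9n\gamma. \tag{16}$$

**Step 3 (*The function $f$*).** Define
$$f(z):=-\min_{v\in[0,4]^n}\Big\{\Psi(v)+\sum_{t=1}^n(z_t+6\gamma t)v_t+\frac\gamma2\|v\|^2\Big\}.$$
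The objective is $\gamma$-strongly convex. Hence $f$ is convex, and the minimizer $v(z)=-\nabla f(z)$ is $(1/\gamma)$-Lipschitz. Taking $v=0$ gives $f\ge-1$. At $z=0$ the objective is nonnegative, so $f(0)\le0$.

To prove (i), note that $z_t+6\gamma t>0$ for $t>r$. By saturation, $v_t\le3$ for these $t$. Suppose that $v_j>0$ for some $j>r+1$. Move a small amount $s>0$ from $v_j$ to $v_{r+1}$; the new point is feasible. By the exchange property, the objective changes by at most
$$s\gamma(2-6+3+s)<0,$$
which contradicts optimality.

To prove (ii), suppose that $|z_n|\le\gamma$ and $\|v\|\le1$. Increasing $v_n$ is feasible, so optimality gives
$$-\partial_n\Psi(v)\le z_n+6\gamma n+\gamma v_n\le8n\gamma .$$
This contradicts (16). $\square$
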